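# Closed-form von Mises–Fisher flows on even-dimensional spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

The von Mises–Fisher (vMF) distribution on $S^{D-1}$ has a well-known normalizing flow with an elementary inverse when $D=3$. Its extension to other dimensions, the "Fisher zoom", needs numerical root finding. In this paper, we determine when this can be avoided. For every odd $D\ge3$, finite $k$ and $\kappa_0>0$, we construct a $C^k$ diffeomorphism that carries the uniform distribution exactly to the vMF distribution. The map and its inverse are each given by one loop-free elementary formula, valid for all concentrations $\kappa\ge\kappa_0$. For odd $D\ge5$, every such flow must break the axial symmetry of the density. For even $D$, no elementary flow with bounded trigonometric arguments exists outside a countable set of concentrations, even with root finding and auxiliary variables. The same dichotomy holds for Bingham distributions with two distinct eigenvalues, where the construction works if both multiplicities are even.

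## 1 Introduction

A normalizing flow is run in one direction to draw samples and in the other to map data to the base space. It is therefore convenient to have explicit formulas for both. In conditional density estimation, the same formulas should also cover targets whose scales differ by orders of magnitude.

Glüsenkamp [1] builds a family of spherical flows from two blocks. The "linear-project" block is explicit in every dimension. The "Fisher zoom", which generates the vMF distribution, is explicit for $D=3$ and otherwise relies on Newton iterations in both directions. For odd $D$ the functions to be inverted are finite sums [1, Corollary 3.3], but the inversions remain. Accordingly, [1] singles out $D=3$ as the one vMF case with a straightforward flow.

We ask whether this restriction belongs to the zoom or to the distribution. The answer depends on the parity of $D$ (Table 1). For odd $D$, the directions that the zoom leaves untouched can serve as working space. We use them to realize integration by parts as a diffeomorphism, which removes all root finding. For even $D$, a flow would determine the normalizing constant through its Jacobian, and this constant is a Bessel function that no system of elementary equations defines.

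| Distribution on $S^{D-1}$ | Closed-form flow |
|---|---|
| vMF, $D=3$ | yes, known [1, 2] |
| vMF, odd $D\ge5$ | yes (Theorem 3.4), but never axially symmetric (Proposition 4.2) |
| vMF, even $D$ | no* (Theorem 4.1) |
| Watson-type, both blocks even (e.g. complex Watson) | yes (Theorem 3.4) |
| Watson-type, some block odd (e.g. real Watson) | no* (Theorem 4.1) |

*Table 1: Overview of the results. An asterisk means "outside a countable set of concentrations".*

## 2 The von Mises–Fisher and Watson-type Families

We consider Fisher–Bingham distributions $\nu_\mu$ with density proportional to $e^{-\mu t(x)}$, $\mu>0$, for two choices of $t$.

- **vMF:** $t=(1-x_D)/2$ and $\mu=2\kappa$. We set $a=b=(D-1)/2$.
- **Watson-type:** $t=x_1^2+\dots+x_m^2$ with $1\le m<D$. These are the Bingham distributions with two distinct eigenvalues. We set $a=m/2$ and $b=(D-m)/2$.

In both cases $t$ has the density

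$$\sigma_\mu(t)=\frac{t^{a-1}(1-t)^{b-1}e^{-\mu t}}{Z(\mu)},\qquad Z(\mu)=\int_0^1t^{a-1}(1-t)^{b-1}e^{-\mu t}\,dt .$$

Let $F_\mu$ be its distribution function. The uniform distribution is $\nu_0$. The Fisher zoom applies $F_\mu^{-1}\circ F_0$ to $t$ and rescales the remaining coordinates. If $a=b=1$, this is already explicit and analytic, because $F_0$ is the identity and $F_\mu$ equals

$$E_\mu(t)=\frac{1-e^{-\mu t}}{1-e^{-\mu}},\qquad E_0(t)=t .$$

## 3 Closed-form flows on the sphere

A *formula* is a finite program without loops. It may use real constants, $+,-,\times,/$, $\exp$, $\log$, $\arctan$, $\sin$, $\cos$, and branches on the sign of a computed value. The arguments of $\sin$ and $\cos$ must stay in a bounded interval. This excludes the floor function, which could read an infinite table from one real constant. A function is *closed form* if a formula computes it. A *closed-form flow* is a $C^1$ diffeomorphism that is closed form together with its inverse.

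A set or map is *definable* if it is first-order definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp,\sin|_{[0,2\pi]})$. Closed-form functions are definable. So are inverses, derivatives and suprema of definable functions. We use three facts from [3, 4].

- **(O)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(M)** Every definable set is a projection of a set defined without quantifiers.
- **(G)** A definable function of one variable is eventually bounded by an iterate of $\exp$.

By (G), every locally bounded definable function on $[\mu_0,\infty)$ is exceeded by a smooth closed-form function.

**Coordinates.** In Sections 3.1–3.3, $a$ and $b$ are integers, not both 1. Write $x=(2\sqrt{t(1-t)}\,\xi,\,1-2t)$ in the vMF case and $x=(\sqrt t\,\xi,\sqrt{1-t}\,\xi')$ in the Watson-type case, exchanging the names $\xi,\xi'$ if $a=1$. Then $\xi$ is a unit vector in $\mathbb C\times\mathbb C^n$ with $n\ge1$, and we write

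$$\xi=\big(\sqrt{1-y}\;e^{2\pi iv},\ \sqrt y\;\eta\big),\qquad v\in\mathbb R/\mathbb Z,\quad \eta\in S^{2n-1}.$$

This chart covers the sphere except for the set $\Sigma$ where one of these coordinate blocks vanishes. Under $\nu_\mu$ the coordinates are independent, $y$ has density $ny^{n-1}$, and $v,\eta,\xi'$ are uniform. We never move $\xi'$.

We identify the open $(t,y)$-square with $\mathbb R^2$ through $X=(\operatorname{logit}t,\operatorname{logit}y)$, and put $|X|=|X_1|+|X_2|$. The Jacobian $\delta=t(1-t)y(1-y)$ satisfies

$$e^{-|X|}/16\le\delta\le e^{-|X|},\qquad \delta\le\operatorname{dist}(x,\Sigma)^2. \tag{1}$$

A density $g(t,y)$ on the square becomes $[g]:=g\delta$ on $\mathbb R^2$. A density on $\mathbb R^2$ stands for the measure on the sphere that is uniform in the other coordinates. Thus $\nu_\mu$ is

$$p_\mu=[\sigma_\mu(t)\,ny^{n-1}].$$

With $N=\max(a,b)$, the ratio $p_0/\delta^N$ is bounded away from zero. We write $T_*$ and $T^*$ for the push-forward and pull-back of densities.

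**Conventions.** Fix $k\ge1$ and $\mu_0>0$. Functions and maps may depend on $\mu\in[\mu_0,\infty)$. Then "smooth" and "closed form" refer to the joint dependence, and derivatives include those in $\mu$. Implied constants need only be locally bounded in $\mu$. A constant is *uniform* if it does not depend on $\mu$. The numbers $K$ and $\Lambda$ below are always uniform positive integers.

- We write $\rho\sim\rho'$ if a closed-form flow, jointly $C^k$ together with its inverse, carries $\rho$ to $\rho'$.
- $\mathcal S_K$ is the class of smooth closed-form functions whose derivatives of every order $\ge0$ are $O(e^{-K|X|})$.
- A diffeomorphism $T$ of $\mathbb R^2$ is *tempered* if there is a smooth isotopy $T_s$, $0\le s\le1$, from the identity to $T$ with the following properties. The maps $T_s^{\pm1}$ and $\det DT_s$ are closed form in $(s,X)$. The maps $T_s^{\pm1}$ grow at most linearly, and their derivatives in $(s,X)$ at most polynomially.
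- A tempered map has *stretch* $\Lambda$ if $|T_sX|\le\Lambda|X|+O(1)$.

Tempered maps form a group. We call $(t,y)\mapsto(\varphi(t),\psi(t,y))$ *edge-regular* if it is joined to the identity by a smooth family of diffeomorphisms of the closed square of this triangular shape, closed form together with their inverses and Jacobians. Edge-regular maps are tempered with stretch 1. Indeed, $\operatorname{logit}\varphi-\operatorname{logit}t$ and $\operatorname{logit}\psi-\operatorname{logit}y$ are smooth on the closed square, while $\partial_{X_1}=t(1-t)\partial_t$ and $\partial_{X_2}=y(1-y)\partial_y$.

### 3.1 "Flatten" – integration by parts as a change of variables

A *move* replaces $g+h$ by $g+T_*h$, or conversely. Here $T$ is tempered and $g,h,T_*h\in\mathcal S_1$ are nonnegative. We write $\equiv$ for equivalence under finitely many moves. A move acts on only one summand, so it is not yet a map of the sphere.

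**Proposition 3.1** (Flattening with borrowed mass). *There are uniform constants $C$ and $\Lambda$ such that $p_\mu+[C]\equiv p_0+[C]$ by moves of stretch $\Lambda$.*

The proof is in Appendix A. Its main step is the map $(t,y)\mapsto\big(ty,\frac{1-t}{1-ty}\big)$, which lets us lower the power of $t$ in $t^je^{-\mu t}$. The extra mass $[C]$ keeps all terms nonnegative.

### 3.2 "Match" – agreement near the singular set

The coordinates $v$ and $\eta$ degenerate on $\Sigma$. Before using them, we make the base and target densities agree there to high order.

**Proposition 3.2** (Matching at the boundary). *For every $K>k$ there is an edge-regular map $P$ such that $P^*p_\mu\sim p_\mu$ and*

$$P^*p_\mu=p_0\,(1+\delta^Kr),$$

*where $r$ is smooth and $1+\delta^Kr>0$ on the closed square.*

The proof is in Appendix B.

### 3.3 "Transfer" – moving one summand of a density

A *background* is a smooth closed-form function $\rho>0$ on $\mathbb R^2$, bounded with all its derivatives, such that $\delta^N=O(\rho)$.

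**Proposition 3.3** (Realizing a move by a flow). *Let $K$ be sufficiently large in terms of $k$, $\Lambda$ and $D$. For every background $\rho$, every nonnegative $h\in\mathcal S_K$ and every tempered $T$ of stretch $\Lambda$,*

$$\rho+h\ \sim\ \rho+T_*h .$$

The proof is in Appendix C. It treats the density as the height of a slab. A commutator of a shear and a twist carries the height $h$ from one side of the $\eta$-sphere to the other, and $T$ is applied on the way. The function $h$ is only evaluated, never integrated or inverted.

### 3.4 Combining the three steps

**Theorem 3.4** (Closed-form flows). *Let $a$ and $b$ be integers, $k\ge1$ and $\mu_0>0$. There are diffeomorphisms $\Phi_\mu$ of $S^{D-1}$ that carry $\nu_0$ to $\nu_\mu$, such that $(\mu,x)\mapsto\Phi_\mu(x)$ and $(\mu,x)\mapsto\Phi_\mu^{-1}(x)$ are closed form and $C^k$ on $[\mu_0,\infty)\times S^{D-1}$. In particular, this holds for the vMF distribution in every odd $D\ge3$.*

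The proof is in Appendix D. Since one formula serves all $\mu\ge\mu_0$, the number of operations stays bounded as the target shrinks to a point.

## 4 Limits on closed forms

We now show that the assumption on $a$ and $b$ cannot be dropped. A *transport to $\nu_\mu$* is a $C^1$ diffeomorphism between dense open subsets of $S^{D-1}\times[0,1]^d$, for some $d\ge0$, that carries the uniform distribution to $\nu_\mu\otimes\mathrm{Unif}[0,1]^d$. Definable transports may therefore use cuts, auxiliary variables and exact solutions of elementary systems of equations.

**Theorem 4.1** (Non-existence). *Suppose that $a$ or $b$ is not an integer. Then a definable family of maps contains transports to $\nu_\mu$ for only finitely many $\mu>0$. Outside a countable set of $\mu$, there is no definable transport to $\nu_\mu$, and hence no closed-form flow. This covers the vMF distribution in every even $D$ and the real Watson distribution in every $D\ge2$.*

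The proof is in Appendix E. A formula with its constants treated as parameters is a definable family. The theorem thus applies even when the normalizing constant is supplied for free.

For the Fisher zoom itself, root finding is unavoidable in odd $D\ge5$ as well.

**Proposition 4.2** (Symmetry must be broken). *Let $D\ge5$ be odd and $\kappa>0$. A diffeomorphism that carries the uniform distribution to the vMF distribution and commutes with all rotations about its axis is not closed form.*

The proof is in Appendix F.

The Kent-like distribution of [1, Theorem 3.5] is the image of a vMF distribution under a linear-project map and a rotation. Both are closed-form flows, so the dichotomy between odd and even $D$ carries over to it. Deeper stacks depend on the zoom as a map, and replacing it by $\Phi_\mu$ can change their densities.

## 5 Related Work

The closest constructions are the zoom of [1] and the sampler of Kurz and Hanebeck [5]. Both use the elementary distribution function available in odd $D$ and invert it numerically. The standard vMF sampler uses rejection [6]; Power [7] recently proved that it is uniformly efficient. De Cao and Aziz [8] avoid rejection by changing the distribution.

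Loop-free generators were systematized by Devroye [9] and recently found for the gamma family by Greaves [10]. They may turn several uniform variables into a single output, so they need not be invertible. Our results concern bijections. We know of no earlier closed-form vMF flow for $D>3$.

Several tools are borrowed. Cutting off a map by a commutator is standard for diffeomorphism groups [11]. Reusing a small amount of borrowed mass follows Zylev's cancellation argument for scissors congruence [12]. The interval maps in Appendix B are sinh conjugations, used as flow layers by Gerdes and Cheng [13].

Jaoui and Kirby [14] prove that Bessel functions of non-half-integer order and the error function are not definable from restricted elementary functions. Our Lemma E.1 is a variant of this, for which we claim no novelty. We prove it directly in the form we need, using Wilkie's desingularization [15], Ax's differential forms [16], and divergent expansions as in [17]. What Theorem 4.1 adds is the passage from the normalizing constant to flows at a fixed concentration.

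## 6 Summary and Discussion

The vMF distribution has a closed-form flow in every odd ambient dimension $D\ge3$. In even dimensions it has none, apart from at most countably many concentrations. The finite sums found in [1] for odd $D$ therefore mark the dimensions in which root finding can be removed, provided one gives up axial symmetry.

The construction is an existence result in exact arithmetic. Its formula is long, we have not implemented it, and we do not claim that it is faster than Newton iteration. Its length depends on $D$, $k$ and $\mu_0$. We leave open whether a $C^\infty$ closed-form flow exists, whether one formula can cover $\mu\to0$, and whether the exceptional set in Theorem 4.1 is empty.

## Appendix

We use the following elementary fact, which follows by induction on the order of the derivative.

**(X)** Suppose a function is $C^k$ outside a closed set, and its derivatives of orders $0,\dots,k$ are $O(\mathrm{dist}^2)$, where dist is the distance to that set. Then its extension by zero is $C^k$.

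### A Proof of Proposition 3.1

**Two kinds of tempered maps.** Consider a power map $t\mapsto t^c$, with $c$ in a compact subset of $(0,\infty)$. We have

$$\operatorname{logit}t^c=c\log t-\log(1-t)-\log\frac{1-t^c}{1-t}.$$

The functions $\log t$ and $\log(1-t)$ have bounded $X_1$-derivatives of every positive order. The last term is smooth in $(c,t)$ for $\frac12\le t\le1$. For $t\le\frac12$ it is a smooth function of $t$ and $e^{c\log t}\le2^{-c}$. Varying the exponent therefore gives a tempered isotopy. The same holds for powers of $y$.

Next let $J(t,y)=(u,w)=\big(ty,\frac{1-t}{1-ty}\big)$. With $\operatorname{sp}(x)=\log(1+e^x)$,

$$\operatorname{logit}w=\operatorname{sp}(X_2)-X_1,\qquad \operatorname{logit}u=X_2-\operatorname{sp}(\operatorname{logit}w).$$

So $J$ is a quarter turn followed by two shears with bounded derivatives, and it is tempered. It satisfies $t=1-(1-u)w$ and $t\,dt\,dy=(1-u)\,du\,dw$.

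**Integration by parts.** Put $\gamma_j=\mu^{j+1}t^je^{-\mu t}/j!$ and $\pi_j=\mu^je^{-\mu}/j!$. For $j\ge1$, apply in turn $y\mapsto y^{1/j}$, then $J$, then the edge-regular map $w\mapsto E_{-\mu(1-u)}(w)$:

$$[t^je^{-\mu t}]\equiv[jy^{j-1}t^je^{-\mu t}]\equiv\big[ju^{j-1}(1-u)e^{-\mu+\mu(1-u)w}\big]\equiv\Big[\frac j\mu\,u^{j-1}(e^{-\mu u}-e^{-\mu})\Big].$$

Thus $[\gamma_j]\equiv[\gamma_{j-1}-\pi_j\,jt^{j-1}]$, and the right side is nonnegative. Since $[1]\equiv[jt^{j-1}]$, we get $[\gamma_j+\pi_j]\equiv[\gamma_{j-1}]$. The map $t\mapsto E_\mu(t)$ gives $[\gamma_0+\pi_0]\equiv[1]$. Hence

$$[\gamma_j+c_j]\equiv[1],\qquad c_j=\pi_0+\dots+\pi_j\le1. \tag{2}$$

**Signs.** The map $y\mapsto y^n$ gives $p_\mu\equiv[\sigma_\mu]$. Expanding $(1-t)^{b-1}$ yields

$$\sigma_\mu=\sum_{j=a-1}^{a+b-2}\lambda_j\gamma_j,\qquad \lambda_j=(-1)^{j-a+1}\binom{b-1}{j-a+1}\frac{j!}{\mu^{j+1}Z(\mu)} .$$

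The function $\mu^aZ(\mu)=\int_0^\mu s^{a-1}(1-s/\mu)^{b-1}e^{-s}ds$ increases with $\mu$. So $\sum|\lambda_j|\le C$ for a uniform $C$.

Start from $[\sigma_\mu+C]$. For each negative $\lambda_j$, use (2) to turn a part $|\lambda_j|$ of the constant into $|\lambda_j|(\gamma_j+c_j)$. This cancels the negative terms. For each positive $\lambda_j$, take $\lambda_jc_j$ from the remaining constant and turn $\lambda_j(\gamma_j+c_j)$ into $\lambda_j$. The result is a constant, equal to $1+C$ by conservation of mass.

The same argument, with $(j+1)t^j$ in place of $\gamma_j$ and $c_j=0$, gives $p_0+[C]\equiv[1+C]$ after enlarging $C$. The maps that depend on $\mu$ are edge-regular, and the others are finitely many, so the stretch is uniformly bounded. ∎

### B Proof of Proposition 3.2

**Lemma B.1.** *Prescribe Taylor polynomials of degree $K$ at $0$ and $1$ that fix these points and have positive slopes. There is an analytic diffeomorphism of $[0,1]$ with these Taylor polynomials. It is a composition of $2K$ fixed one-parameter groups, each closed form together with its derivative. The times are analytic closed-form functions of the prescribed coefficients, and they vanish for the coefficients of the identity.*

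*Proof.* Put $x=\operatorname{logit}t$. Consider the vector fields

$$\partial_x,\qquad \tanh x\,\partial_x,\qquad \operatorname{sech}(jx+\vartheta)\,\partial_x\quad(1\le j<K,\ \vartheta\in\{0,1\}).$$

In the variable $t$ they are rational, have no poles on $[0,1]$, and vanish at both ends. Their time-$\tau$ maps are therefore analytic. These maps are given respectively by

$$x\mapsto x+\tau,\qquad \sinh x\mapsto e^\tau\sinh x,\qquad \sinh(jx+\vartheta)\mapsto\sinh(jx+\vartheta)+j\tau .$$

The first two have end slopes $(e^\tau,e^{-\tau})$ and $(e^{-\tau},e^{-\tau})$, so together they produce any pair of positive slopes. The third has the expansion $t+2\tau e^{\vartheta}t^{j+1}+\cdots$ at $0$, and $t+2\tau e^{-\vartheta}(1-t)^{j+1}+\cdots$ at $1$.

The vectors $(1,1)$ and $(e,e^{-1})$ are independent. Precomposing with the two maps of index $j$ thus sets both coefficients of degree $j+1$ and leaves lower degrees unchanged. The two times solve an invertible linear system. Induction on $j$ finishes the proof. ∎

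The zoom $F_\mu^{-1}\circ F_0$ is an analytic diffeomorphism of $[0,1]$, because $F_\mu^{1/a}$ and $(1-F_\mu)^{1/b}$ are analytic local coordinates at the ends. Its Taylor coefficients there are closed form in $\mu$, since $Z(\mu)$ is. Let $\varphi$ match them as in Lemma B.1. Then

$$f(t)=\sigma_\mu(\varphi(t))\,\varphi'(t)/\sigma_0(t)$$

is positive and analytic on $[0,1]$, and $f-1$ is divisible by $(t(1-t))^K$.

For $c>0$, let $\psi_c$ match the germ $c^{-1/n}y$ at $0$ and the germ $(1-(1-y^n)/c)^{1/n}$ at $1$. Both germs solve $c(\psi/y)^{n-1}\psi'=1$, and $\psi_1$ is the identity. So the analytic function $c(\psi_c/y)^{n-1}\psi_c'-1$ is divisible by $(c-1)(y(1-y))^K$.

Set $P(t,y)=(\varphi(t),\psi_{f(t)}(y))$. Multiplying all times by $s$ shows that $P$ is edge-regular. Moreover,

$$P^*p_\mu/p_0=f\,(\psi_f/y)^{n-1}\psi_f'=1+\delta^Kr$$

with $r$ smooth, and this ratio is positive on the closed square.

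It remains to lift $P$ to the sphere. Changing $t$ multiplies coordinate blocks by $\sqrt{\varphi/t}$, by $\sqrt{(1-\varphi)/(1-t)}$, or by their product. These factors are smooth on the sphere.

Changing $y$ multiplies blocks by $\sqrt{\psi_f/y}$ and $\sqrt{(1-\psi_f)/(1-y)}$. Each factor has the form $1+(t(1-t))^Kg(t,y)$ with $g$ smooth. The function $y$ is smooth except where the block containing $\xi$ vanishes, and its derivatives of order $j$ are $O((t(1-t))^{-j/2})$. Since $K>k$, the derivatives of $(t(1-t))^Kg$ up to order $k$ are $O(t(1-t))$. The squared norm of that block is at least $t(1-t)$, so (X) applies. The inverse maps have the same form. ∎

### C Proof of Proposition 3.3

**The slab.** For a positive density $g$, the substitution $z=g(X)v$ turns the measure into $dX\,dz\,d\eta$ on the slab $\{0\le z\le g(X)\}$, with top and bottom glued. We construct a volume-preserving diffeomorphism of $\mathbb R^2\times\mathbb R\times S^{2n-1}$ that maps the slab of $\rho+h$ onto the slab of $\rho+T_*h$.

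Let $L=\Lambda(N+1)$ and $\epsilon=\epsilon_0\delta^L$. The stretch bound and the polynomial bound on the Jacobian give $T_{s*}\delta^L=O(\delta^N)=O(\rho)$. By (G), we can choose a smooth closed-form $\epsilon_0(\mu)>0$ such that

$$\bar\epsilon:=\max_sT_{s*}\epsilon<\rho/2 .$$

Let $\theta$ be the smooth step that equals $0$ for $x\le0$, equals $1$ for $x\ge1$, and equals $1/(1+e^{1/x-1/(1-x)})$ in between. Let $\ell$ range over the $2n$ real coordinates of $\eta$ and their negatives. At every point some $\ell$ is at least $1/\sqrt{2n}$, so we can define

$$\beta_\ell=\frac{\theta(4n\ell-1)}{\sum_{\ell'}\theta(4n\ell'-1)},\qquad \alpha_\ell=\theta(-4n\ell).$$

The $\beta_\ell$ sum to 1. We have $\alpha_\ell(\eta)=0$ if $\beta_\ell(\eta)\ne0$, and $\alpha_\ell(\eta)=1$ if $\beta_\ell(-\eta)\ne0$.

**The map.** Fix $\ell$, drop it from $\alpha$ and $\beta$, and define

$$\begin{aligned}
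V(X,z,\eta)&=(X,\ z+h(X)\beta(\eta),\ \eta),\\
Q(X,z,\eta)&=(X,\ z,\ e^{i\pi\theta(z/\epsilon(X)-1)}\eta),\\
H(X,z,\eta)&=(T_sX,\ z/\det DT_s(X),\ \eta),\qquad s=\alpha(\eta).
\end{aligned}$$

All three are smooth, preserve volume, and are closed form together with their inverses. Put

$$\Gamma=Q^{-1}\circ V\circ Q\circ V^{-1},\qquad W_\ell=H\circ\Gamma\circ H^{-1}.$$

The twist $Q$ is the identity for $z\le\epsilon$ and sends $\eta$ to $-\eta$ for $z\ge2\epsilon$. Since $h\ge0$, the map $\Gamma$ is the identity for $z\le\epsilon$. For $z\ge2\epsilon+h\beta(\eta)$, it only adds $h(X)(\beta(-\eta)-\beta(\eta))$ to $z$.

The map $H$ sends a graph $z=g(X)$ to the graph $z=T_{s*}g(X)$. Hence $W_\ell$ is the identity for $z\le\min_sT_{s*}\epsilon$. By the choice of $\alpha$, for $z\ge2\bar\epsilon+h\beta(\eta)$ it only adds

$$\beta(-\eta)\,T_*h-\beta(\eta)\,h$$

to $z$.

Let $W$ be the composition of all the $W_\ell$. Each factor lowers a point of its upper region by at most $\beta_\ell h$. A point with $z\ge2\bar\epsilon+h$ therefore stays in the upper region of each successive factor, and its total shift is $T_*h-h$. So $W$ is the identity near $\{z\le0\}$ and equals this shift near $\{z\ge\rho+h\}$. Being bijective, it maps the first slab onto the second.

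In the coordinate $v\in\mathbb R/\mathbb Z$, it acts on both sides of $v=0$ as multiplication by $(\rho+h)/(\rho+T_*h)$. It therefore defines a smooth diffeomorphism $\Psi$ of $S^{D-1}\setminus\Sigma$. This map is closed form in both directions and carries $\rho+h$ to $\rho+T_*h$.

**Extension across $\Sigma$.** Call a function *small* if, for bounded $z$, its derivatives of orders $0,\dots,k$ are $O(e^{-K'|X|})$. Here $K'$ must depend only on $K,k,\Lambda,D$ and tend to infinity with $K$. For example, $h$ is small, and so is $T_*h$ by the stretch bound.

Replace $h$ by $\tau h$, $0\le\tau\le1$, to obtain $\Gamma^\tau$ and $W_\ell^\tau$. Both are the identity at $\tau=0$. The derivatives of order $j$ of $\theta(z/\epsilon-1)$ are $O(\epsilon^{-j})$, since they vanish unless $1\le z/\epsilon\le2$. The chain rule then gives an exponent $M=M(k,L)$ with two properties:

- The derivatives of $\Gamma^\tau$ of orders $1,\dots,k$ are $O(e^{M|X|})$.
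- The derivatives of $\partial_\tau\Gamma^\tau$ of orders $0,\dots,k$ are $O(e^{(M-K)|X|})$, because every term contains $h$ or one of its derivatives.

Inside $W_\ell^\tau$, the map $\Gamma^\tau$ is evaluated over $X'=T_s^{-1}X$ and leaves $X'$ unchanged. The maps $H^{\pm1}$ contribute only factors polynomial in $|X|$ and $|X'|$, and $|X|\le\Lambda|X'|+O(1)$. So the derivatives of $\partial_\tau W_\ell^\tau$ up to order $k$ are

$$O\big(e^{-(K-M')|X'|}\big)=O\big(e^{-(K-M')|X|/\Lambda}\big),$$

for some $M'=M'(k,L)$ and all $K>M'$. Integrating over $\tau$ shows that $W_\ell-\mathrm{id}$ is small. In particular, each $W_\ell$ has bounded displacement and bounded derivatives, so $W-\mathrm{id}$ is small.

The substitutions $z=(\rho+h)v$ and $z=(\rho+T_*h)v$ differ by a small function. These substitutions, the chart of the sphere, and their inverses have derivatives up to order $k$ bounded by a power of $1/\delta$ that does not depend on $K$. By the mean value theorem, $\Psi-\mathrm{id}$ is small in the embedding coordinates. The same argument applies to $\Psi^{-1}$.

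For large $K$ we have $K'\ge1$. By (1) and (X), both maps then extend by the identity on $\Sigma$ to $C^k$ maps of the sphere. Membership in $\Sigma$ is decided by sign tests, so the extensions are closed form. ∎

### D Proof of Theorem 3.4

The case $a=b=1$ was treated in Section 2. Otherwise, take $C$ and $\Lambda$ from Proposition 3.1. Then choose $K>k$ as in Proposition 3.3, and $P$ as in Proposition 3.2. It suffices to show $p_0\sim\tilde p:=P^*p_\mu$.

**A reserve independent of $\mu$.** Let $E(t,y)=(E_\mu(t),y)$ and $c_0=1-e^{-\mu_0}$. For $\mu\ge\mu_0$,

$$E_\mu(t)\le\frac{\mu t}{c_0},\qquad 1-E_\mu(t)\le1-t,\qquad E_\mu'(t)\le\frac{\mu e^{-\mu t}}{c_0},\qquad Z(\mu)\le\frac{(a-1)!}{\mu^a}.$$

Hence $c\,E^*p_0\le p_\mu$ for a uniform $c\in(0,1]$. Put

$$q=c\,\delta^Kp_0,\qquad q'=(E\circ P)^*q .$$

Since $\delta\le1/16$, we have $q\le p_0/2$ and $q'\le\tilde p/2$. Since $E\circ P$ is edge-regular, $q'/(\delta^Kp_0)$ is smooth on the closed square.

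**A common background.** Each of $p_0-q$ and $\tilde p-q'$ has the form $p_0(1+\delta^Kr)$, with $r$ smooth and $1+\delta^Kr>0$ on the closed square. By (G), there is a smooth closed-form $A(\mu)>0$ with $A(1+\delta^Kr)+r\ge0$ in both cases. The background $\rho=p_0/(1+A\delta^K)$ then lies below both densities, so

$$p_0=\rho+q+h,\qquad \tilde p=\rho+q'+h',\qquad 0\le h,h'\in\mathcal S_K .$$

The contraction $B(X)=X/(K+N)$ is tempered with stretch 1, as is $E\circ P$. Proposition 3.3 gives

$$p_0\sim\rho+q+B_*h,\qquad \tilde p\sim\rho+q+B_*h'. \tag{3}$$

**Converting $h$ into $h'$.** Proposition 3.1 and the moves $P$ and $E\circ P$ give

$$h+\rho+q+[C]=p_0+[C]\equiv p_\mu+[C]\equiv\tilde p+[C]\equiv h'+\rho+q+[C].$$

Choose a uniform $C'$ with $[C']\ge p_0+[C]\ge\rho+q+[C]$. Then $h+[C']\equiv h'+[C']$ by moves of stretch $\Lambda$.

Apply $B_*$ to this chain. Each map $T$ becomes $BTB^{-1}$, which has the same stretch. Each summand now lies in $\mathcal S_{K+N}$. Therefore Proposition 3.3 gives, for every background $\rho'$ and every integer $R\ge1$,

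$$\rho'+\tfrac1RB_*(h+[C'])\ \sim\ \rho'+\tfrac1RB_*(h'+[C']). \tag{4}$$

We have $B_*[C']\le C'(K+N)^2e^{-(K+N)|X|}$. By (1), this is at most $Rq$ for a uniform integer $R$. So for $j=0,\dots,R-1$,

$$\rho_j=\rho+\big(q-\tfrac1RB_*[C']\big)+\tfrac jRB_*h'+\tfrac{R-j-1}RB_*h$$

is a background. Applying (4) with $\rho_0,\dots,\rho_{R-1}$ in turn gives $\rho+q+B_*h\sim\rho+q+B_*h'$. Together with (3), this proves $p_0\sim\tilde p$. The number of steps does not depend on $\mu$, so their composition is a single formula. ∎

### E Proof of Theorem 4.1

**Lemma E.1.** *If $a$ or $b$ is not an integer, then $Z$ is not definable on any interval.*

*Proof.* The entire function $u=e^{\mu/2}Z$ satisfies Kummer's equation in the form

$$u''=-\frac{a+b}\mu\,u'+\Big(\frac14+\frac{b-a}{2\mu}\Big)u. \tag{5}$$

Exchanging $a$ and $b$ replaces $u(\mu)$ by $u(-\mu)$, so we may assume $b\notin\mathbb Z$. Suppose that $u$ is definable on an interval.

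*Step 1: implicit equations.* Apply (M) to the graph of $u$. Introduce new variables for subterms and inequalities, and express "or" and "and" by products and sums of squares. The graph becomes the projection to $(\mu,w_1)$ of the zero set of one real polynomial $G$ in

$$\mu,\quad w_j,\quad e^{w_j},\quad \cos w_j,\quad \sin w_j\qquad(1\le j\le l).$$

Let $\mathcal A$ be the ring of such polynomials over the field generated by the coefficients of $G$. It is countable and closed under differentiation.

Fix $\mu$. Choose a zero $w^0$ of $G(\mu,\cdot)$ that maximizes the rank $r$ of the $w$-gradients of all elements of $\mathcal A$ vanishing there. Pick $r$ such elements with independent gradients. They cut out an analytic manifold $Y$ near $w^0$. Cramer's rule gives vector fields $\partial_1,\dots,\partial_{l-r}$ with coefficients in $\mathcal A$ that span its tangent spaces. If $g\in\mathcal A$ vanishes at $w^0$, then so does each $\partial_ig$, by the definition of $r$. Iterating this shows that $G$ vanishes on $Y$ near $w^0$.

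Suppose $r<l$, and take a rational point $w^1$ close to $w^0$. The function $|w-w^1|^2$ has a nondegenerate minimum on $Y$ near $w^0$. There the functions $\partial_i|w-w^1|^2\in\mathcal A$ vanish and raise the rank to $l$. This contradicts maximality, so $r=l$.

Since $\mathcal A$ is countable, one system $G_1=\dots=G_l=0$ has a nonsingular solution with $w_1=u(\mu)$ for uncountably many $\mu$. Its nonsingular solutions lie on countably many analytic graphs $w(\mu)$. On one of them $w_1=u$ holds at uncountably many points, hence identically.

*Step 2: an algebraic relation.* Let $\mathcal L$ be the field of meromorphic functions on a small disc generated over $\mathbb C(\mu)$ by all $w_j,e^{w_j},e^{iw_j}$. By implicit differentiation, it is closed under $d/d\mu$. In the space $\Omega$ of Kähler differentials of $\mathcal L$ over $\mathbb C(\mu)$, consider the closed forms

$$\frac{de^{w_j}}{e^{w_j}}-dw_j,\qquad \frac{de^{iw_j}}{e^{iw_j}}-i\,dw_j .$$

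Modulo these forms, the relations $dG_1=\dots=dG_l=0$ and the nonsingular Jacobian force all $dw_j=0$. So the forms span $\Omega$. Choose a basis $(\omega_j)$ among them.

The derivation $d/d\mu$ acts on $\Omega$ by $\nabla(f\,dg)=f'\,dg+f\,dg'$, and $\nabla\omega_j=0$. By (5), the form $\omega=u\,du'-u'\,du$ satisfies $\nabla\omega=-\frac{a+b}\mu\,\omega$. Write $\omega=\sum f_j\omega_j$. Then each $f_j$ is a constant multiple of $\mu^{-a-b}$. It is algebraic over $\mathbb C(\mu)$, so $df_j=0$. Thus $0=d\omega=2\,du\wedge du'$, and $u,u'$ are algebraically dependent over $\mathbb C(\mu)$.

*Step 3: contradiction.* Write the relation as $\sum_{j=0}^JP_j(\mu,u'/u)\,u^j=0$, with polynomials $P_j$ and $P_J\ne0$. By analytic continuation it holds for all $\mu>0$. Watson's lemma gives the asymptotic expansion $\mu^{-a}S$ for $Z$ as $\mu\to\infty$, where

$$S=\sum_{j\ge0}\frac{(1-b)_j\,\Gamma(a+j)}{j!}\,\mu^{-j},$$

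and it gives the termwise derivative for $Z'$. So $u'/u$ has the expansion $\hat v=\frac12-\frac a\mu+S'/S$.

Since $u$ grows exponentially, $P_J(\mu,u'/u)$ decays faster than any power of $\mu$. Hence $P_J(\mu,\hat v)=0$ as a formal series. Algebraic formal Laurent series converge. So $S'/S$ converges for large $|\mu|$, and then so does $S$. But $b\notin\mathbb Z$, so no coefficient of $S$ vanishes, and the ratio of consecutive coefficients is $(j+1-b)(j+a)/(j+1)\to\infty$. ∎

*Proof of the theorem.* Let $(\Phi_\vartheta)$ be a definable family. Consider all pairs $(\mu,c)$ with $\mu>0$ for which some $\Phi_\vartheta$ is a $C^1$ diffeomorphism between dense open sets and satisfies

$$|\det D\Phi_\vartheta(x)|\;e^{-\mu t(\Phi_\vartheta(x))}=c$$

on its domain. This set of pairs is definable.

Dense open definable sets have full measure. By the change of variables formula, the condition says exactly that $\Phi_\vartheta$ is a transport to $\nu_\mu$ and that $c=Z(\mu)/Z(0)$. The set of pairs is thus a definable part of the graph of $Z/Z(0)$. By Lemma E.1, its projection to the $\mu$-axis contains no interval, so it is finite by (O).

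There are only countably many first-order formulas, and treating their real constants as parameters gives countably many definable families. Every definable map belongs to one of them. ∎

### F Proof of Proposition 4.2

We use the following case of a theorem of Rosenlicht [18]. Let $f,g$ lie in a Liouvillian extension of $\mathbb C(t)$ with constant field $\mathbb C$, and let $f'/f=g'$. If $\mathbb C(t,f,g)$ is algebraic over both $\mathbb C(t,f)$ and $\mathbb C(t,g)$, then $f$ and $g$ are algebraic over $\mathbb C(t)$.

A diffeomorphism that commutes with the axial rotations permutes the level sets of $t$. It induces a homeomorphism $\zeta$ of $[0,1]$, with $F_\mu\circ\zeta$ equal to $F_0$ or $1-F_0$. Suppose the diffeomorphism is closed form. Restricting it to a meridian shows that $\zeta$ is closed form. By shrinking the interval at each sign test, we find an interval on which the formula follows a single branch. There $\zeta$ is elementary, hence Liouvillian.

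For odd $D$, we have $F_\mu(t)=c+\Pi(t)e^{-\mu t}$ with a polynomial $\Pi$ of degree $D-3\ge2$. So $\Pi(\zeta)e^{-\mu\zeta}$ is a nonconstant polynomial in $t$. Rosenlicht's theorem applies to $f=e^{-\mu\zeta}$ and $g=-\mu\zeta$, and shows that both are algebraic.

On their compact Riemann surface, $df/f$ has at most simple poles. The nonconstant function $g$ has a pole, so $dg$ has a pole of order at least two. This contradicts $df/f=dg$. ∎
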